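# Optimal Remainders in the Relative Error Expansions for Value-at-Risk and Expected Shortfall under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample size needed to simulate value-at-risk (VaR) or expected shortfall (ES) can be read off an expansion of the estimator's relative error. For geometrically α-mixing samples, Jiang and Kou obtained such expansions with remainders $o(n^{-3/4})$ for VaR and $o(n^{-3/4+\epsilon})$ for ES. We determine the exact worst-case order of both remainders. We consider a fixed quantile level and stationary samples with positive long-run variances, a positive Hölder density near the quantile, and tails of order $x^{-r}$, $r>2$. Under geometric mixing and a Lipschitz density, the orders are $n^{-1}\log n$ for VaR and $n^{-3/2+1/(2r)}\log n$ for ES. We also find the exact orders for mixing coefficients $O(k^{-a})$ whenever $a(1-2/r)>1$. When $a>1$ and this inequality fails, even the leading terms can be wrong.

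*Key words:* relative errors, α-mixing, order statistics, expected shortfall, optimal rates.

## 1. Introduction

VaR and ES are usually computed by generating a long series of profits and sorting it. The accuracy of an estimator $\hat\theta_n$ is measured by its relative error,
$$RE(\hat\theta_n)=\sqrt{\operatorname{var}(\hat\theta_n)}\,/\,|E\hat\theta_n|.$$
Theorem 1 of Jiang and Kou, *Simulating Risk Measures with Estimated Relative Errors*, gives the leading term of the relative error, of order $n^{-1/2}$, for both sample risk measures. Their algorithm inverts this term to choose $n$.

This paper answers two questions left open by that theorem: how large the neglected remainder can be, and how much dependence the expansion tolerates.

### 1.1. Model Setting and Our Contribution

Three parameters describe a model: a mixing exponent $a$, a tail exponent $r$, and a Hölder index $\beta$ of the density at the quantile. Geometric mixing is denoted by $a=\infty$. Put
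$$\tau=a(1-2/r)-1 .$$
The quantile level is fixed, and the two long-run variances are assumed positive. Nothing is assumed about joint densities. Appendix A lists the conditions.

Our contribution has three parts.

1. Under geometric mixing we reduce both remainders. In the range $\beta>1/2$, $r>2$ treated by Jiang and Kou, the ES remainder drops from $o(n^{-3/4+\epsilon})$ to $o(n^{-5/4})$.
2. We extend the expansions to every $\beta\in(0,1]$ and every polynomial mixing rate with $\tau>0$. For bounded profits this means every $a>1$.
3. We show that these remainders are attained for every admissible $(a,r,\beta)$, logarithms included, and that the condition $\tau>0$ cannot be dropped.

**Table 1. Order of the relative error minus its leading term**

| | Conditions | VaR | ES |
|---|---|---|---|
| Jiang and Kou | $a=\infty$, $\beta>1/2$ | $o(n^{-3/4})$ | $o(n^{-3/4+\epsilon})$ |
| This paper | $a=\infty$ | $n^{-\frac{1+\beta}2}+n^{-1}\log n$ | $n^{-1-\frac\beta2}+n^{-\frac32+\frac1{2r}}\log n$ |
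| This paper | $a<\infty$, $\tau>0$ | $n^{-\frac{1+\beta}2}+n^{-1+\frac1{2a}}+n^{-\frac12-\tau}$ | $n^{-1-\frac\beta2}+n^{-\frac32+\frac1{2a}+\frac1{2r}}+n^{-\frac12-\tau}$ |

### 1.2. Literature Review

For i.i.d. samples, moments of sample quantiles are treated by Hall and Martin (1988) and Reiss (1989), and under importance sampling by Liu and Yang (2012). Under geometric mixing, Chen and Tang (2005) and Chen (2008) study the variances of nonparametric VaR and ES estimators.

The closest work is that of Jiang and Kou. Like them, and Liu and Yang before them, we obtain moments of VaR by integrating probabilities for the empirical distribution function. We also use the decomposition of the ES estimator in Sun and Hong (2010).

Under polynomial mixing, Wendler (2011) gives almost sure Bahadur representations. Lahiri and Sun (2009) give a Berry–Esseen theorem for sample quantiles, with a mixing exponent above 12 and further conditions of Götze–Hipp type. Neither kind of result controls variances. Our condition $\tau>0$ is the form taken, for power rates, by the condition of Doukhan, Massart and Rio (1994) in the central limit theorem for sums.

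Our proofs use the covariance and Fuk–Nagaev inequalities of Rio (1993, 2017). The expansion of characteristic functions in Lemma 4 is a variant of the method of Stein (1972) and Tikhomirov (1980), and the smoothing in Lemma 5 is a local form of Esseen's. Our examples let rare values persist for a long time, an idea familiar from the Markov chains of Davydov (1973) and Doukhan, Massart and Rio (1994).

Section 2 states the results, and Section 3 gives two applications. The conditions and examples are in the appendices, and the proofs are in the E-Companion.

## 2. Analysis of Relative Errors

Let $(L_i)_{i\in\mathbb Z}$ be strictly stationary profits with distribution function $F$. Fix $p\in(0,1)$ and put $q=1-p$. VaR and ES are
$$v=\inf\{x:F(x)\ge p\},\qquad c=v-\frac1pEZ_0,\qquad\text{where } Z_i=(v-L_i)^+ .$$
With $F_n$ the empirical distribution function of $L_1,\dots,L_n$, their estimators are
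$$v_n=\inf\{x:F_n(x)\ge p\},\qquad c_n=v_n-\frac1{np}\sum_{i=1}^n(v_n-L_i)^+=\frac1p\int_0^pF_n^{-1}(u)\,du .$$

For $k\ge1$, let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(L_i:i\le0)$ and $B\in\sigma(L_i:i\ge k)$. Set $\alpha(0)=1/4$. The long-run variances are
$$\sigma_v^2=\sum_{k\in\mathbb Z}\operatorname{cov}(1_{\{L_0\le v\}},1_{\{L_k\le v\}}),\qquad \sigma_c^2=\sum_{k\in\mathbb Z}\operatorname{cov}(Z_0,Z_k).$$

### 2.1. Expansions for Relative Errors

With $f=F'(v)$, the leading terms are
$$\Lambda_{n,v}=\frac{\sigma_v}{|v|f\sqrt n},\qquad \Lambda_{n,c}=\frac{\sigma_c}{|c|p\sqrt n}.$$
Using the conventions $1/\infty=0$ and $n^{-\infty}=0$, define
$$\delta_n=\begin{cases}n^{-\frac12+\frac1{2a}},&a<\infty,\\ n^{-\frac12}\log n,&a=\infty,\end{cases}\qquad\qquad \delta_n'=n^{\frac1{2r}}\delta_n,$$
$$R_{n,v}=n^{-\beta/2}+\delta_n+n^{-\tau},\qquad R_{n,c}=n^{-1/2}\big(n^{-\beta/2}+\delta_n'\big)+n^{-\tau}.$$

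**THEOREM 1.** *(1) (Dependent samples) Under Assumptions A–D with $\tau>0$,*
$$RE(v_n)=\Lambda_{n,v}\{1+O(R_{n,v})\},\qquad RE(c_n)=\Lambda_{n,c}\{1+O(R_{n,c})\}.$$

*(2) (I.I.D. samples) For i.i.d. samples satisfying Assumptions B–D,*
$$RE(v_n)=\Lambda_{n,v}\{1+O(n^{-\beta/2})\},\qquad RE(c_n)=\Lambda_{n,c}\{1+O(n^{-(1+\beta)/2})\}.$$

*Proof.* See E-Companion EC.1. □

Jiang and Kou truncate the series for $\sigma_v^2$ and $\sigma_c^2$ at lag $n-1$. By Lemma 1 below, this changes them by $O(n^{-\tau})$, or by an exponentially small amount if $a=\infty$. So Theorem 1 also holds with their leading terms. The VaR statement in part (2) is close to the classical i.i.d. results and is included for comparison.

The three terms in each remainder have separate causes. The first comes from the curvature of $F$ at $v$, and the second from clusters of observations near $v$. The third comes from rare runs that occupy a fixed fraction of the sample.

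The gain for ES comes from a cancellation. The estimator is a sample mean plus a nonlinear term. We compute the covariance of the two, where the earlier proof applies the Cauchy–Schwarz inequality, and the contributions from the two sides of $v$ cancel to first order.

### 2.2. Optimality of the Expansions

**THEOREM 2.** *Fix $p\in(0,1)$, $a\in(1,\infty]$, $r\in(2,\infty]$ and $\beta\in(0,1]$. Let $(\hat\theta_n,\Lambda_n,R_n)$ be either $(v_n,\Lambda_{n,v},R_{n,v})$ or $(c_n,\Lambda_{n,c},R_{n,c})$.*

*(1) If $\tau>0$, there is a process satisfying Assumptions A–D for which*
$$\liminf_{n\to\infty}\frac{RE(\hat\theta_n)/\Lambda_n-1}{R_n}>0 .$$

*(2) If $\tau\le0$, there is a process satisfying Assumptions A–D for which $\liminf_n RE(\hat\theta_n)/\Lambda_n>1$. If $\tau<0$, this ratio tends to infinity.*

*In each case $F$ has a density that is Hölder continuous of index $\beta$ near $v$.*

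*Proof.* See E-Companion EC.2. □

## 3. Applications: Sample Sizes and Comparison of Relative Errors

Let the assumptions of Theorem 1(1) hold. Given a target $\epsilon$, take the smallest $n$ whose leading term is at most $\epsilon$. Then $n$ is of order $\epsilon^{-2}$, and the theorem bounds the amount by which the target is missed. For example, with $a=\infty$ and $\beta=1$, the respective sample sizes give
$$RE(v_n)=\epsilon+O\big(\epsilon^2\log(1/\epsilon)\big),\qquad RE(c_n)=\epsilon+O\big(\epsilon^{3-1/r}\log(1/\epsilon)\big).$$
By Theorem 2, neither order can be improved.

Since $R_{n,c}\le R_{n,v}$, we also obtain a rate in Theorem 2(1) of Jiang and Kou, now valid under polynomial mixing:
$$\frac{RE(v_n)}{RE(c_n)}=\frac{cp\,\sigma_v}{vf\,\sigma_c}+O(R_{n,v}).$$

## 4. Conclusion

Under Assumptions A–D with $\tau>0$, the worst-case relative accuracy of the two leading terms is exactly of order $R_{n,v}$ and $R_{n,c}$. For $\tau\le0$ the leading terms can fail.

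These results concern a fixed level $p$ and a deterministic sample size. They do not cover vanishing long-run variances, or the additional error from estimating the constants in the leading terms.

## Appendix A: Regularity Conditions

- **Assumption A.** $(L_i)$ is strictly stationary. Either $\alpha(k)=O(k^{-a})$ with $1<a<\infty$, or $\alpha(k)=O(\rho^k)$ for some $\rho\in(0,1)$. In the second case $a=\tau=\infty$.
- **Assumption B.** $F(v+h)=p+fh+O(|h|^{1+\beta})$ as $h\to0$, with $f>0$ and $0<\beta\le1$.
- **Assumption C.** Either $P(|L_0|>x)=O(x^{-r})$ with $2<r<\infty$, or $L_0$ is bounded and $r=\infty$.
- **Assumption D.** $v<0$, and the series $\sigma_v^2$ and $\sigma_c^2$ converge to positive values.

Convergence of the two series is automatic when $\tau>0$. The assumptions of Jiang and Kou imply ours with $a=\infty$, $\beta>1/2$ and some $r>2$, except that they do not list positivity of the long-run variances.

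## Appendix B: Two Examples

For $u>0$, put
$$\ell(u)=\lceil u^{-1/a}\rceil\quad(a<\infty),\qquad \ell(u)=\max\{1,\lceil\log(1/u)\rceil\}\quad(a=\infty).$$
Take a Poisson process on $\mathbb Z\times(0,\infty)$ with intensity $du/\ell(u)$ on each line $\{j\}\times(0,\infty)$. A point $(j,u)$ has *mark* $u$ and *covers* the times $j,\dots,j+\ell(u)-1$. Let
$$V_i=1-\exp(-\text{smallest mark of a point covering } i).$$
The marks covering $i$ form a Poisson process of unit rate. Hence $(V_i)$ is stationary with uniform marginals.

**Example 1 (clusters near the quantile).** Let $B_i$ be i.i.d. Bernoulli$(p)$ variables independent of $(V_i)$. Put $U_i=pV_i$ if $B_i=1$, and $U_i=p+qV_i$ otherwise. Define
$$L_i=U_i-2+\{(U_i-p)^+\}^{1+\beta}-U_i^{-1/r}1_{\{U_i<p/2\}}.$$

**Example 2 (long runs of large profits).** For $a<\infty$ and a constant $M\ge0$, define
$$L_i=-1-V_i+MV_i^{-1/r}1_{\{V_i<q/2\}}.$$

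## References

Chen, S. X. 2008. Nonparametric estimation of expected shortfall. *J. Financial Econometrics* **6** 87–107.

Chen, S. X., C. Y. Tang. 2005. Nonparametric inference of value-at-risk for dependent financial returns. *J. Financial Econometrics* **3** 227–255.

Davydov, Yu. A. 1973. Mixing conditions for Markov chains. *Theory Probab. Appl.* **18** 312–328.

Doukhan, P., P. Massart, E. Rio. 1994. The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **30** 63–82.

Hall, P., M. A. Martin. 1988. Exact convergence rate of bootstrap quantile variance estimator. *Probab. Theory Related Fields* **80** 261–268.

Jiang, W., S. Kou. Simulating risk measures with estimated relative errors. Manuscript, National University of Singapore.

Lahiri, S. N., S. Sun. 2009. A Berry–Esseen theorem for sample quantiles under weak dependence. *Ann. Appl. Probab.* **19** 108–126.

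Liu, J., X. Yang. 2012. The convergence rate and asymptotic distribution of the bootstrap quantile variance estimator for importance sampling. *Adv. Appl. Probab.* **44** 815–841.

Petrov, V. V. 1975. *Sums of Independent Random Variables*. Springer.

Reiss, R.-D. 1989. *Approximate Distributions of Order Statistics*. Springer.

Rio, E. 1993. Covariance inequalities for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **29** 587–597.

Rio, E. 2017. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer. (French edition, 2000.)

Stein, C. 1972. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp.* **2** 583–602.

Sun, L., L. J. Hong. 2010. Asymptotic representations for importance-sampling estimators of value-at-risk and conditional value-at-risk. *Oper. Res. Lett.* **38** 246–251.

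Tikhomirov, A. N. 1980. On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* **25** 790–809.

Wendler, M. 2011. Bahadur representation for U-quantiles of dependent data. *J. Multivariate Anal.* **102** 1064–1079.

---

# E-Companion

We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. The constant $C$ may depend on the process, on $p$ and on fixed exponents, and may change from line to line. Except in Lemmas 1–4, $n$ is sufficiently large.

## EC.1. Proof of Theorem 1

Assume A–D and $\tau>0$. Call a random variable $X$ *$r$-bounded* if $P(|X|>x)\le Cx^{-r}$, or $|X|\le C$ when $r=\infty$. Put $\alpha'(k)=\alpha(k)^{1-1/r}$.

We first state two known results. The first is from Rio (1993) and Rio (2017, Theorem 6.2 and its specialization to power rates).

**LEMMA 1.** *(1) Let $X$ and $Y$ be real and square integrable, and measurable with respect to $\sigma(L_i:i\le0)$ and $\sigma(L_i:i\ge k)$. With $Q_X(u)=\inf\{x\ge0:P(|X|>x)\le u\}$,*
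$$|\operatorname{cov}(X,Y)|\le2\int_0^{2\alpha(k)}Q_X(u)Q_Y(u)\,du .$$

*(2) Let $X_i=h(L_i)$ be centered, and let $s^2\ge\sum_{i,j=1}^n|\operatorname{cov}(X_i,X_j)|$. For $y>0$ and $K\ge1$,*
$$P\Big(\Big|\sum_{i=1}^nX_i\Big|\ge4y\Big)\le4\Big(1+\frac{y^2}{Ks^2}\Big)^{-K/2}+\mathcal R .$$
*If $|X_i|\le1$, one may take $\mathcal R=Cny^{-1}\alpha(\lfloor y/K\rfloor)$. If $a<\infty$ and $X_i$ is $r$-bounded, one may take $\mathcal R=CnK^{-1}(K/y)^\gamma$, where $\gamma=(a+1)/(1+a/r)$.*

By part (1), a covariance at lag $k$ is $O(\alpha(k))$ for two bounded variables. It is $O(\alpha'(k))$ if one of them is only $r$-bounded, and $O(\alpha(k)^{1-2/r})$ if both are. These bounds extend to complex variables.

The second result is a case of the nonuniform Berry–Esseen bound (Petrov 1975, Chapter V).

**LEMMA 2.** *If $S$ is a standardized binomial variable with $n$ trials and success probability in a fixed compact subset of $(0,1)$, then $|P(S\le y)-\Phi(y)|\lesssim n^{-1/2}(1+|y|)^{-4}$.*

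**Notation.** Put $\tilde Z_j=Z_j-EZ_j$ and
$$W_n=n^{-1/2}\sum_{j=1}^n\tilde Z_j,\qquad G_n(t)=\sqrt n\,\{F_n(t)-F(t)\},$$
$$\sigma^2(t)=\sum_{k\in\mathbb Z}\operatorname{cov}(1_{\{L_0\le t\}},1_{\{L_k\le t\}}),\qquad g(t)=\sum_{k\in\mathbb Z}\operatorname{cov}(Z_0,1_{\{L_k\le t\}}).$$
Write $t_x=v+x/\sqrt n$ and $\mu(x)=\sqrt n\,\{F(t_x)-p\}$.

Up to sign, $1_{\{L_0\le t\}}-1_{\{L_0\le v\}}$ is the indicator of an event of probability $h=|F(t)-p|$. Lemma 1(1) therefore gives
$$|\sigma^2(t)-\sigma_v^2|\lesssim\sum_{k\ge0}\min\{\alpha(k),h\},\qquad |g(t)-g(v)|\lesssim\sum_{k\ge0}\min\{\alpha(k),h\}^{1-1/r}.$$
So we can fix $\eta_0\in(0,q/2]$ such that, for $|t-v|\le\eta_0$,
$$\sigma^2(t)\ge\sigma_v^2/2,\qquad f|t-v|/2\le|F(t)-p|\le2f|t-v|.$$
Summing the two series gives, for $|x|\le\eta_0\sqrt n$,
$$|\sigma(t_x)-\sigma_v|\lesssim(1+|x|)\delta_n,\qquad |g(t_x)-g(v)|\lesssim(1+|x|)\delta_n'.\tag{ec.1}$$

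If $a=\infty$, set $\kappa=\kappa'=1$. Otherwise let $a'=a(1-1/r)>1$, and choose $\kappa'\le\kappa$ with
$$\frac{a-1}a<\kappa<\min(1,a-1),\qquad \frac{a'-1}a<\kappa'<\min(1,a'-1).$$
In both cases $\sum k^\kappa\alpha(k)$ and $\sum k^{\kappa'}\alpha'(k)$ are finite. If $a<\infty$, both $n^{-\kappa/2}/\delta_n$ and $n^{-\kappa'/2}/\delta_n'$ are negative powers of $n$.

For $0<\lambda\le1/4$, let $m=m(\lambda)=\lfloor1/(4\lambda)\rfloor$. A *chain of length $l\ge0$* is a set of integers $I=\{i_0<\dots<i_l\}$ whose gaps $d_k=i_k-i_{k-1}$ are all at most $m$.

**LEMMA 3.** *Let $\Theta_0,\dots,\Theta_l$ be complex functions bounded by $1$, with $|E\Theta_k(L_0)|\lesssim\lambda$. Summing over chains of length $l$ with a given first point, and uniformly in $l$,*
$$\sum_I\Big|E\prod_{k=0}^l\Theta_k(L_{i_k})\Big|\lesssim\begin{cases}1,&l=1,\\ m^{l-2}\lambda^{\kappa-1},&l\ge2.\end{cases}$$
*If one factor is only $r$-bounded, the same holds with $\kappa'$ in place of $\kappa$.*

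*Proof.* For $l=1$, each term is $O(\alpha(d_1)+\lambda^2)$.

For $l\ge2$, first split off the end factor next to the larger of $d_1$ and $d_l$. Then split off the other end factor. Lemma 1(1) bounds the term by
$$C\{\alpha(d_1\vee d_l)+\lambda\,\alpha(d_1\wedge d_l)+\lambda^2\}.$$
The sum over $d_1,d_l\le m$ is at most $C\{\sum_{d\le m}d\,\alpha(d)+1\}\lesssim\lambda^{\kappa-1}$. The other gaps can be chosen in $m^{l-2}$ ways. With an $r$-bounded factor, replace $\alpha$ by $\alpha'$. □

Fix $t$ with $|t-v|\le\eta_0$. The next two lemmas are uniform in $t$. Put
$$X_j=1_{\{L_j\le t\}}-F(t),\quad S_n=\sum_{j=1}^nX_j,\quad \varphi_n=Ee^{\mathrm i\lambda S_n},\quad b=\tfrac12\sigma^2(t)\lambda^2,\quad g_n=E[W_nG_n(t)].$$

**LEMMA 4.** *There is $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$ and all $n\ge1$,*
$$|\varphi_n-e^{-bn}|\lesssim\lambda^\kappa e^{-bn/2}+\alpha(m)/\lambda,\tag{ec.2}$$
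$$\Big|\frac1n\sum_{j=1}^nE[\tilde Z_je^{\mathrm i\lambda S_n}]-\mathrm i\lambda g_ne^{-bn}\Big|\lesssim\lambda^{1+\kappa'}e^{-bn/2}+\alpha'(m).\tag{ec.3}$$

*Proof.* Take $\lambda_0$ small enough that $b\le1/2$ and $e^{bm}\le2$. Put $\theta=\alpha(m)/\lambda$, and set $\varphi_k=1$ for $k\le0$.

*Step 1: a recursion.* Let $Y_j=e^{\mathrm i\lambda X_j}$ and $\zeta_j=Y_j-1$, so that $|\zeta_j|\le\lambda$ and $|E\zeta_j|\le\lambda^2/2$. Let $P_j=\prod_{j<i\le n}Y_i$, with empty products equal to $1$. Telescoping gives
$$P_j=P_{j+m}+\sum_{j<i\le(j+m)\wedge n}\zeta_iP_i .$$
Iterating this identity gives the finite expansion
$$P_j=\sum_I\zeta_{i_1}\cdots\zeta_{i_l}\,P_{i_l+m},\tag{ec.4}$$
over chains $I\subset[j,n]$ with $i_0=j$.

By stationarity, $\varphi_n-\varphi_{n-1}=E[\zeta_1P_1]$. Insert (ec.4) and split off $P_{i_l+m}$. The total error is at most $C\sum_lm^l\lambda^{l+1}\alpha(m)\lesssim\lambda^2\theta$. Thus
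$$\varphi_n-\varphi_{n-1}=\sum_Iw_I\,\varphi_{n-i_l-m}+O(\lambda^2\theta),\qquad w_I=E\prod_{i\in I}\zeta_i,\tag{ec.5}$$
over chains $I\subset[1,n]$ with $i_0=1$.

Apply Lemma 3 to the factors $\zeta_i/\lambda$. The chains of length $l$ satisfy $\sum|w_I|\lesssim4^{-l}\lambda^2$, and for $l\ge2$ the bound improves to $4^{-l}\lambda^{2+\kappa}$. For the shorter chains,
$$E\zeta_1=-\tfrac12\lambda^2EX_0^2+O(\lambda^3),\qquad E\zeta_1\zeta_{1+d}=-\lambda^2EX_0X_d+O(\lambda^3\alpha(d)+\lambda^4).$$
Since $\sum_{d>m}\alpha(d)\lesssim\lambda^\kappa$, it follows that
$$\sum_Iw_I=-b+O\big(\lambda^{2+\kappa}+\lambda^21_{\{n\le m\}}\big).\tag{ec.6}$$

*Step 2: proof of (ec.2).* For $k\in\mathbb Z$, let $u_k=e^{-bk/2}+\theta$. Then $u_{k-j}\le2^{j/(2m)}u_k$ for $j\ge0$. Fix $n$, and let $N=1\vee\sup_{k\le n}|\varphi_k|/u_k$, which is finite. By (ec.5),
$$|\varphi_k-\varphi_{k-1}|\lesssim N\lambda^2u_k\qquad(k\le n).$$
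Adding at most $(l+1)m$ such differences gives
$$|\varphi_{k-i_l-m}-\varphi_{k-1}|\lesssim(l+1)2^{l/2}N\lambda u_k .$$
Insert this and (ec.6) in (ec.5). For $1\le k\le n$ we obtain
$$|\varphi_k-(1-b)\varphi_{k-1}|\lesssim N\lambda^2\big(\lambda^\kappa+1_{\{k\le m\}}\big)u_k+\lambda^2\theta .$$
Now $(1-b)^ju_{k-j}\le e^{-bj/2}u_k$, $b\asymp\lambda^2$ and $\lambda^2m\le\lambda$. Solving the recursion therefore gives
$$|\varphi_k-(1-b)^k|\lesssim N\lambda^\kappa u_k+\theta\qquad(1\le k\le n).$$
Hence $N\le C+CN\lambda^\kappa$, and so $N\le2C$ if $\lambda_0$ is small. Since $|(1-b)^n-e^{-bn}|\lesssim be^{-bn/2}$, (ec.2) follows.

*Step 3: proof of (ec.3).* Apply (ec.4) to the right of $j$, and its mirror image to the left. This gives
$$\tilde Z_je^{\mathrm i\lambda S_n}=\sum_{I\ni j}\Big(\prod_{1\le i<i_0-m}Y_i\Big)\Big(\tilde Z_jY_j\prod_{i\in I\setminus\{j\}}\zeta_i\Big)P_{i_l+m},$$
over chains in $[1,n]$ containing $j$. At most $(l+1)m^l$ of them have length $l$. Let $w_{I,j}$ be the mean of the middle factor. Splitting off the two outer factors gives
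$$E[\tilde Z_je^{\mathrm i\lambda S_n}]=\sum_{I\ni j}w_{I,j}\,\varphi_k\varphi_{k'}+O(\alpha'(m)),$$
where $k=(i_0-m-1)^+$ and $k'=(n-i_l-m)^+$. Since $0\le n-k-k'\le(l+3)m$, (ec.2) yields
$$|\varphi_k\varphi_{k'}-e^{-bn}|\lesssim(l+1)2^{l/2}\lambda^\kappa e^{-bn/2}+\theta .$$

The factor $\tilde Z_jY_j$ is $r$-bounded and has mean $O(\lambda)$. By Lemma 3, the chains of length $l$ satisfy $\sum|w_{I,j}|\lesssim(l+1)4^{-l}\lambda$, with an extra factor $\lambda^{\kappa'}$ when $l\ge2$. Within the error allowed in (ec.3), we may therefore replace $\varphi_k\varphi_{k'}$ by $e^{-bn}$ and discard the chains with $l\ge2$.

The remaining weights are
$$w_{\{j\},j}=\mathrm i\lambda E\tilde Z_jX_j+O(\lambda^2),\qquad w_{\{i,j\},j}=\mathrm i\lambda E\tilde Z_jX_i+O\big(\lambda^2\alpha'(|i-j|)+\lambda^3\big).$$
Sum over $|i-j|\le m$ and average over $j$. Since $\sum_{d>m}\alpha'(d)\lesssim\lambda^{\kappa'}$, the result is $\mathrm i\lambda g_n+O(\lambda^{1+\kappa'})$. □

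We now invert these transforms. Define
$$\varepsilon_n=n^{-\kappa'/2}+\delta_n^{9/8}+\delta_n'\,\delta_n^{(a'-1)/4}\quad(a<\infty),\qquad \varepsilon_n=n^{-1/2}\quad(a=\infty).$$

**LEMMA 5.** *Uniformly in $y\in\mathbb R$ and $|t-v|\le\eta_0$,*
$$\big|P(G_n(t)\le y)-\Phi(y/\sigma(t))\big|\lesssim\delta_n(1+|y|)^{-3}+n^{-\kappa/2},\tag{ec.7}$$
$$\big|E[W_n(G_n(t)+y)^\pm]\mp g(t)\,\Phi(\pm y/\sigma(t))\big|\lesssim\varepsilon_n.\tag{ec.8}$$
*By taking left limits, (ec.7) also holds for $P(G_n(t)<y)$.*

*Proof.* Write $G=G_n(t)$ and $\sigma=\sigma(t)$. Let $G^*\sim N(0,\sigma^2)$ and $1\le T\le\lambda_0\sqrt n$.

*Step 1: proof of (ec.7).* For an even integer $N\ge4$, let
$$\chi_N(u)=\Big(\frac{\sin(u/N)}{u/N}\Big)^N+\Big(\frac{\sin(1+u/N)}{1+u/N}\Big)^N .$$
Then $\chi_N(u)\asymp(1+|u|)^{-N}$, and the Fourier transform of $\chi_N$ vanishes outside $[-1,1]$. Let $\mathcal K$ be the distribution function with density proportional to $\chi_{N+2}$. For a suitable $C$,
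$$\mathcal K-C\chi_N\le1_{[0,\infty)}\le\mathcal K+C\chi_N .$$

Evaluate these bounds at $T(y-G)$ and take expectations. By Fourier inversion, replacing $G$ by $G^*$ changes the outer expectations by at most
$$C\int_0^T|Ee^{\mathrm i\omega G}-Ee^{\mathrm i\omega G^*}|\,\frac{d\omega}\omega .$$
Splitting according to whether $|G^*|\ge|y|/2$ shows that $E\chi_N(T(y-G^*))\lesssim T^{-1}(1+|y|)^{-N}$. Using (ec.2) with $\lambda=\omega/\sqrt n$, we obtain
$$|P(G\le y)-\Phi(y/\sigma)|\lesssim\frac1{T(1+|y|)^N}+n^{-\kappa/2}+\int_0^{T/\sqrt n}\frac{\alpha(m(\lambda))}{\lambda^2}\,d\lambda .$$

If $a=\infty$, take $N=4$ and $T=\sqrt n/(C_1\log n)$. For large $C_1$, the integral is $O(1/n)$.

If $a<\infty$, take $N\ge3+3/(a-1)$ and $T=\max\{1,\ \delta_n^{-1}(1+|y|)^{-3/(a-1)}\}$. The integral is at most a constant times
$$(T/\sqrt n)^{a-1}\le\delta_n(1+|y|)^{-3}+n^{-(a-1)/2}.$$
Both choices give (ec.7).

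*Step 2: proof of (ec.8).* Let $W^*=g_nG^*/\sigma^2$, so that $E[W^*e^{\mathrm i\omega G^*}]=\mathrm i\omega g_ne^{-\sigma^2\omega^2/2}$. We use the identity
$$|z|=\frac2\pi\int_0^T\frac{1-\cos\omega z}{\omega^2}\,d\omega+\frac2{\pi T}-\Gamma_T(z),\qquad \Gamma_T(z)=\frac2\pi\int_T^\infty\frac{\cos\omega z}{\omega^2}\,d\omega .$$
Integration by parts gives $|\Gamma_T(z)|\lesssim T^{-1}(1+T|z|)^{-1}$.

Take $T=\delta_n^{-3/4}$. The function $(1+T|z|)^{-2}$ has total variation $2$, so (ec.7) gives
$$E\,\Gamma_T(G+y)^2\lesssim T^{-2}(T^{-1}+\delta_n)\lesssim\delta_n^{9/4}.$$
The same bound holds for $G^*$. Both $W_n$ and $W^*$ are centered with bounded variance. Apply the Cauchy–Schwarz inequality to the $\Gamma_T$ terms, and (ec.3) to the integral over $[0,T]$. This gives
$$\big|E[W_n|G+y|]-E[W^*|G^*+y|]\big|\lesssim\delta_n^{9/8}+n^{-\kappa'/2}+\int_0^{T/\sqrt n}\frac{\alpha'(m(\lambda))}{\lambda^2}\,d\lambda .$$
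If $a<\infty$, the integral is at most $C(T/\sqrt n)^{a'-1}=C\delta_n'\delta_n^{(a'-1)/4}$. If $a=\infty$, it decays faster than any power of $n$. So the right side is $O(\varepsilon_n)$.

Finally, $z^\pm=(|z|\pm z)/2$ and $E[W_n(G+y)]=g_n=E[W^*(G^*+y)]$. Gaussian integration by parts gives $E[W^*(G^*+y)^\pm]=\pm g_n\Phi(\pm y/\sigma)$. Since $|g_n-g(t)|\lesssim\sum_d\min(1,d/n)\alpha'(d)\lesssim n^{-\kappa'}$, (ec.8) follows. □

Next we express the estimators through $G_n$ and $W_n$. Put
$$\xi_n=\sqrt n\,(v_n-v),\qquad D_n=n\int_v^{v_n}\{p-F_n(t)\}\,dt .$$
By the definition of $v_n$,
$$\{\xi_n>x\}=\{G_n(t_x)+\mu(x)<0\}.\tag{ec.9}$$
The function $t\mapsto t-(np)^{-1}\sum_i(t-L_i)^+$ has derivative $1-F_n(t)/p$ almost everywhere. Integrating from $v$ to $v_n$ gives
$$p\sqrt n\,(c_n-c)=-W_n+D_n/\sqrt n.\tag{ec.10}$$
By (ec.9),
$$D_n=\int_0^\infty\{G_n(t_x)+\mu(x)\}^-dx+\int_{-\infty}^0\{G_n(t_x)+\mu(x)\}^+dx.\tag{ec.11}$$
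Since $F_n$ is monotone, $0\le D_n\le|\xi_n|\,|G_n(v)|$.

We cut these integrals at a level $x_n$. If $a<\infty$, let $x_n=n^\eta$ with $\eta>0$ small. If $a=\infty$, let $x_n=A\sqrt{\log n}$, with a large constant $A$ chosen in the next proof. In both cases we can ensure that
$$x_n^2n^{-\kappa/2}\lesssim\delta_n,\qquad x_n^4\delta_n\lesssim1,\qquad x_n\varepsilon_n=o(\delta_n').\tag{ec.12}$$
Put $e_n=n^{-\tau}$ if $a<\infty$, and $e_n=n^{-2}$ if $a=\infty$.

**LEMMA 6.** *We have*
$$E[\xi_n^2;\,|\xi_n|>x_n]\lesssim e_n+\delta_n1_{\{a<\infty\}},\qquad ED_n^2\lesssim1+ne_n,$$
$$E[\,|W_n|D_n;\,|\xi_n|>x_n]\lesssim\sqrt n\,e_n+\varepsilon_n .$$

*Proof.* Let $M_n=\max\{|\xi_n|,|G_n(v)|\}$, so that $D_n\le M_n^2$. By (ec.7) and (ec.9), $P(M_n>y)\lesssim e^{-y^2/C}+\delta_n$ for $y\le x_n$. Hence $E[D_n^2;M_n\le x_n]\lesssim1$ by (ec.12). It remains to bound the three expectations on $\{M_n>x_n\}$.

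Let $\bar L=1+n^{-1}\sum_{i=1}^n|L_i|$. At least $n\min(p,q)$ observations satisfy $|L_i|\ge|v_n|$. Therefore $|\xi_n|+|W_n|\lesssim\sqrt n\,\bar L$ and $D_n\lesssim n\bar L$. Jensen's inequality and Assumption C give $E[\bar L^2;\Omega]\lesssim P(\Omega)^{1-2/r}$ for every event $\Omega$. Consequently, if $P(\Omega)^{1-2/r}\lesssim e_n/n$, then
$$E[\xi_n^2;\Omega]\lesssim e_n,\qquad E[D_n^2;\Omega]\lesssim ne_n,\qquad E[|W_n|D_n;\Omega]\lesssim\sqrt n\,e_n.\tag{ec.13}$$
Also, for $0<y\le\eta_0\sqrt n$, (ec.9) gives
$$P(|\xi_n|>y)\le P(|G_n(t_y)|\ge fy/2)+P(|G_n(t_{-y})|\ge fy/2).$$

*Case 1: $a=\infty$.* Apply Lemma 1(2) with $s^2=Cn$ and $K=x_n^2$. It gives $P(M_n>x_n)\lesssim n^{-A^2/C}$, where the $C$ in the exponent does not depend on $A$. For large $A$, (ec.13) applies to $\Omega=\{M_n>x_n\}$, which finishes this case.

*Case 2: $a<\infty$.* Apply Lemma 1(2) with a large fixed $K$. Since $x_n=n^\eta$, its first term is absorbed by the second, and
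$$P(M_n>y)\lesssim n(y\sqrt n)^{-a-1}\quad(x_n\le y\le\eta_0\sqrt n),\tag{ec.14}$$
$$P(|W_n|>y)\lesssim n(y\sqrt n)^{-\gamma}\quad(y\ge x_n).$$
Here $\gamma>2$ because $\tau>0$. The event $\Omega=\{M_n>\eta_0\sqrt n\}$ has probability $O(n^{-a})$, so (ec.13) applies to it.

Cover the rest of $\{M_n>x_n\}$ by the events $A_y=\{y<M_n\le2y\}$, where $y=2^jx_n\le\eta_0\sqrt n$ and $j\ge0$. Write $z=y\sqrt n$, so $z$ runs over a dyadic sequence in $[\sqrt n,n]$. With $u=yz^{a/r}$ we have $(u\sqrt n)^{-\gamma}=z^{-a-1}$. Hence
$$E[|W_n|;A_y]\le uP(A_y)+\int_u^\infty P(|W_n|>w)\,dw\lesssim u\,n\,z^{-a-1}.$$
Summing over $y$ gives
$$\sum E[\xi_n^2;A_y]\lesssim\sum z^{1-a}\lesssim n^{(1-a)/2}\le\delta_n,$$
$$\sum E[D_n^2;A_y]\lesssim n^{-1}\sum z^{3-a}\lesssim n^{2-a}+1,$$
$$\sum E[|W_n|D_n;A_y]\lesssim n^{-1/2}\sum z^{2-a'}\lesssim n^{3/2-a'}+n^{-1/2}\log n .$$
These bounds suffice, because $\tau\le a'-1\le a-1$ and $\kappa'<1$. □

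We can now expand the moments of the two estimators. Put $\Psi_n(x)=\Phi(-|\mu(x)|/\sigma(t_x))$. Assumption B, (ec.1) and the mean value theorem give
$$\big|\Psi_n(x)-\Phi(-f|x|/\sigma_v)\big|\lesssim(n^{-\beta/2}+\delta_n)\,e^{-x^2/C}\qquad(|x|\le x_n).\tag{ec.15}$$

**THEOREM 3.** *Under Assumptions A–D with $\tau>0$, $E\xi_n=O(R_{n,v})$ and $E\xi_n^2=\sigma_v^2/f^2+O(R_{n,v})$.*

*Proof.* Let $\pi_n(x)=P(\xi_n>x)$ for $x>0$, and $\pi_n(x)=P(\xi_n\le x)$ for $x<0$. Then
$$E\xi_n=\int\operatorname{sgn}(x)\,\pi_n(x)\,dx,\qquad E\xi_n^2=\int2|x|\,\pi_n(x)\,dx .$$
By Lemma 6, the range $|x|>x_n$ contributes $O(R_{n,v})$ to each integral. For $|x|\le x_n$, (ec.7) and (ec.9) give
$$|\pi_n(x)-\Psi_n(x)|\lesssim\delta_n(1+|x|)^{-3}+n^{-\kappa/2}.$$
By (ec.12), this error contributes $O(\delta_n)$. Now apply (ec.15) and evaluate the Gaussian integrals. Their tails beyond $x_n$ are $O(n^{-2})$, after increasing $A$ if necessary. □

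**THEOREM 4.** *Under Assumptions A–D with $\tau>0$, $|Ec_n-c|\lesssim n^{-1}+e_n$ and*
$$np^2\operatorname{var}(c_n)=\sigma_c^2+\frac{2J_n}{\sqrt n}+o\Big(\frac{\delta_n'}{\sqrt n}\Big)+O(e_n),$$
*where*
$$J_n=\int_0^{x_n}\{g(t_x)\Psi_n(x)-g(t_{-x})\Psi_n(-x)\}\,dx=O(n^{-\beta/2}+\delta_n').$$

*Proof.* By (ec.10) and Lemma 6, $0\le Ec_n-c=ED_n/(np)\lesssim n^{-1}+e_n$. Also,
$$np^2\operatorname{var}(c_n)=EW_n^2-\frac2{\sqrt n}E[W_nD_n]+O(n^{-1}+e_n).\tag{ec.16}$$

By Lemma 1(1),
$$|EW_n^2-\sigma_c^2|\lesssim\sum_k\min(1,k/n)\,\alpha(k)^{1-2/r}.$$
This is $O(n^{-\tau}+n^{-1}\log n)$ if $a<\infty$, and $O(n^{-1})$ if $a=\infty$. In both cases it is $O(e_n)+o(\delta_n'/\sqrt n)$.

Insert (ec.11) in $E[W_nD_n]$. The part of (ec.11) with $|x|>x_n$ is at most $D_n1_{\{|\xi_n|>x_n\}}$, so Lemma 6 controls it. For $|x|\le x_n$, apply (ec.8) with $y=\mu(x)$. This gives
$$E[W_nD_n]=-J_n+O(x_n\varepsilon_n+\sqrt n\,e_n),$$
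and (ec.12) yields the variance formula.

The integrand of $J_n$ vanishes if $g(t_{\pm x})$ is replaced by $g(v)$ and $\Psi_n(\pm x)$ by $\Phi(-fx/\sigma_v)$. The bound on $J_n$ therefore follows from (ec.1) and (ec.15). □

*Proof of Theorem 1.* Theorems 3 and 4 give
$$\operatorname{var}(v_n)=\frac{\sigma_v^2}{nf^2}\{1+O(R_{n,v})\},\qquad Ev_n=v+O(R_{n,v}/\sqrt n),$$
$$\operatorname{var}(c_n)=\frac{\sigma_c^2}{np^2}\{1+O(R_{n,c})\},\qquad Ec_n=c+O(R_{n,c}).$$
Since $c\le v<0$, part (1) follows.

For part (2), take $a=\infty$. Now $\sigma^2(t)=F(t)(1-F(t))$ and $g(t)=\operatorname{cov}(Z_0,1_{\{L_0\le t\}})$. So (ec.1) and (ec.15) hold with $n^{-1/2}$ in place of $\delta_n$ and $\delta_n'$. Using Lemma 2 instead of (ec.7), the proof of Theorem 3 gives the remainder $O(n^{-\beta/2})$.

For ES, the variable $X_j$ takes only two values, so $E[\tilde Z_j\mid X_1,\dots,X_n]=g(t)X_j/\sigma^2(t)$. Hence
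$$E[W_n(G_n(t)+y)^\pm]=\frac{g(t)}{\sigma^2(t)}\,E[G_n(t)(G_n(t)+y)^\pm].$$
Integrate by parts and use Lemma 2. For the integrands in (ec.11), the error in (ec.8) becomes $O(n^{-1/2}(1+|x|)^{-2})$. Thus $E[W_nD_n]=-J_n+O(n^{-1/2})=O(n^{-\beta/2})$, and (ec.16) completes the proof. □

## EC.2. Proof of Theorem 2

**Step 1: the examples satisfy the assumptions.** Rebuild $V_i$, $i\ge k$, from the points $(j,u)$ with $j\ge1$ only. The rebuilt variables are independent of $(V_i)_{i\le0}$. They equal the original ones unless some point covers both $0$ and $k$. Therefore
$$\alpha(k)\le2\int_0^\infty(1-k/\ell(u))^+du\le2\operatorname{Leb}\{u:\ell(u)>k\}.$$
The right side is $2k^{-a}$ if $a<\infty$, and $2e^{-k}$ if $a=\infty$. The same argument applies to $(V_i,B_i)$, so Assumption A holds.

In both examples $L_i$ is an increasing function of a uniform variable, namely $U_i$ or $1-V_i$, with slope at least $1$. We have $v=p-2$ and $f=1$. Assumptions B and C, and the claim about the density, follow from the formulas for $L_i$.

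For $s\in(0,1)$, put
$$\rho_k(s)=\int_0^{-\log(1-s)}(1-|k|/\ell(u))^+du .$$
The Poisson void probabilities give
$$\operatorname{cov}(1_{\{V_0\le s\}},1_{\{V_k\le w\}})=(1-s)(1-w)\big(e^{\rho_k(s\wedge w)}-1\big)\ge0.\tag{ec.17}$$
Thus functions of $V_0$ and $V_k$ that are monotone in the same direction have nonnegative covariance.

In Example 2, both $Z_i$ and $1_{\{L_i\le v\}}$ are bounded nondecreasing functions of $V_i$. So both long-run variances are finite and positive, whatever the sign of $\tau$.

Example 1 is used only when $\tau>0$. There $1_{\{L_i\le v\}}=B_i$, so $\sigma_v^2=pq$. At nonzero lags, covariances equal those of the conditional means given $(V_i)$. The conditional mean
$$E[Z_0\mid V_0=s]=p\big\{p(1-s)+(ps)^{-1/r}1_{\{s<1/2\}}\big\}\tag{ec.18}$$
is decreasing, so $\sigma_c^2\ge\operatorname{var}(Z_0)>0$. Hence Assumption D holds in both examples.

We shall also need $H(s)=\sum_{k\ne0}(e^{\rho_k(s)}-1)$. For $k\neq0$ we have $0\le\rho_k\le1$, and $\sum_{k\ne0}(1-|k|/\ell)^+=\ell-1$. Hence
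$$H(s)\asymp\int_0^{-\log(1-s)}(\ell(u)-1)\,du .$$
In particular $H$ is bounded, and $H(s)\asymp s\,\ell(s)$ as $s\to0$.

When $\tau>0$, either $n^{-\tau}=o(R_n)$ or $R_n\asymp n^{-\tau}$. Steps 2 and 3 treat the first case. Step 4 treats the second case and part (2).

**Step 2: VaR in Example 1.** Let $\xi_n^0$ be $\sqrt n$ times the difference between the sample $p$-quantile of $U_1,\dots,U_n$ and $p$. The formula for $L_i$ gives
$$\xi_n^2\ge(\xi_n^0)^2+2n^{-\beta/2}1_{\{\xi_n^0>1\}}.\tag{ec.19}$$
Fix $0<x\le\log n$ and condition on $(V_i)$.

- For the event $\{\xi_n^0>x\}$, put $s=x/(q\sqrt n)$, $N=\#\{1\le i\le n:V_i\le s\}$ and $Y=qN/\sqrt n$. The event says that a Binomial$(n-N,q)$ variable exceeds $nq$.
- For the event $\{\xi_n^0\le-x\}$, put $s=x/(p\sqrt n)$, $N=\#\{1\le i\le n:V_i>1-s\}$ and $Y=pN/\sqrt n$. The event says that a Binomial$(n-N,p)$ variable is at least $np$.

In both cases $Y\ge0$ and $EY=x$. Lemma 1(1) gives $\operatorname{var}(Y)\lesssim(1+x)\delta_n$.

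If $N\le n/2$, Lemma 2 shows that the conditional probability of the event is
$$\Phi\Big(-\frac Y{\sigma_v\sqrt{1-N/n}}\Big)+O\big(n^{-1/2}(1+Y)^{-3}\big).$$
Since $N/n\lesssim Y/\sqrt n$, this is at least
$$\Phi(-Y/\sigma_v)-Cn^{-1/2}(1+Y)^{-3}.$$
If $N>n/2$, then $Y\gtrsim\sqrt n$ and this lower bound is negative, so it remains valid.

Chebyshev's inequality gives $E(1+Y)^{-3}\lesssim(1+x)^{-3}$ for $x\le\log n$. Each of the two events therefore has probability at least
$$E\,\Phi(-Y/\sigma_v)-Cn^{-1/2}(1+x)^{-3}.\tag{ec.20}$$
The function $\Phi(-y/\sigma_v)$ is convex on $[0,\infty)$, so $E\Phi(-Y/\sigma_v)\ge\Phi(-x/\sigma_v)$.

For the first event and $x\in[1,2]$, we can say more. The second derivative of $\Phi(-y/\sigma_v)$ is bounded away from zero on $[1/2,3]$. Hence
$$E\,\Phi(-Y/\sigma_v)-\Phi(-x/\sigma_v)\gtrsim E\min\{(Y-x)^2,1\}.$$
For $|k|\le\ell(s)/2$ we have $\rho_k(s)\ge s/2$. Since $\ell(s)=o(n)$, (ec.17) gives $\operatorname{var}(Y)\gtrsim s\,\ell(s)\asymp\delta_n$.

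Lemma 1(2), with $K=4$ and covariance sum $O(n\delta_n)$, gives
$$P(|Y-x|\ge y)\lesssim\delta_n^2y^{-4}+\sqrt n\,y^{-1}\alpha(\lfloor y\sqrt n/16\rfloor)\qquad(y\ge1).$$
Integrating shows that $E[(Y-x)^2;|Y-x|>1]=o(\delta_n)$. Here we use $n^{-(a-1)/2}=o(\delta_n)$ when $a<\infty$. Thus $E\min\{(Y-x)^2,1\}\gtrsim\delta_n$, uniformly in $x\in[1,2]$.

Now integrate (ec.20) against $2x\,dx$ on $(0,\log n]$ and add the two events. This gives
$$E(\xi_n^0)^2\ge\sigma_v^2+\delta_n/C-Cn^{-1/2}.$$
Also, $P(\xi_n^0>1)\gtrsim1$ by (ec.20), and $n^{-1/2}=o(\delta_n)$. By (ec.19),
$$E\xi_n^2-\sigma_v^2\gtrsim\delta_n+n^{-\beta/2}.$$
By Theorem 3, both $(E\xi_n)^2$ and $Ev_n-v$ are $o(R_{n,v})$. This proves part (1) for VaR when $n^{-\tau}=o(R_{n,v})$.

**Step 3: ES in Example 1.** Write (ec.18) as $\nu([s,1))$ for almost every $s$, where $\nu$ is a positive measure on $(0,1)$. For small $s$ we have $\nu([s,3/4])\gtrsim s^{-1/r}$. Moreover $\int H\,d\nu<\infty$, because $1/a+1/r<1$.

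Let $g_0(t)=\operatorname{cov}(Z_0,1_{\{L_0\le t\}})$. Then $g(v)=g_0(v)=qEZ_0>0$, and $g_0(t)=g(v)+O(|t-v|)$ near $v$.

If $F(t)=p+qs$ with $s>0$ small, then $P(L_0\le t\mid V_0)=p+q1_{\{V_0\le s\}}$. By (ec.17),
$$\sigma^2(t)=F(t)(1-F(t))+q^2(1-s)^2H(s)\ge\sigma_v^2-Cs,$$
$$g(t)=g_0(t)+q(1-s)\int(1-w)H(s\wedge w)\,\nu(dw)\ge g(v)-Cs+s^{1-1/r}\ell(s)/C .$$

If $F(t)=p(1-s)$ with $s>0$ small, then $P(L_0\le t\mid V_0)=p1_{\{V_0\le1-s\}}$. Now
$$\sigma^2(t)=F(t)(1-F(t))+p^2s^2H(1-s)=\sigma_v^2+O(s),$$
$$g(t)=g_0(t)+ps\int(1-w)H((1-s)\wedge w)\,\nu(dw)=g(v)+O(s).$$

For $0<x\le x_n$ we have $\mu(-x)=-x$ and $0<\mu(x)\le x$. With $s=\mu(x)/(q\sqrt n)$, the integrand of $J_n$ is therefore at least
$$g(v)\big\{\Phi(-\mu(x)/\sigma_v)-\Phi(-x/\sigma_v)\big\}+C^{-1}s^{1-1/r}\ell(s)\,\Psi_n(x)-Cn^{-1/2}e^{-x^2/C}.$$
The first two terms are nonnegative. On $[1,2]$ we have $x-\mu(x)\asymp n^{-\beta/2}$ and $s^{1-1/r}\ell(s)\asymp\delta_n'$. Since $n^{-1/2}=o(\delta_n')$, it follows that
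$$J_n\gtrsim n^{-\beta/2}+\delta_n' .$$
If $n^{-\tau}=o(R_{n,c})$, Theorem 4 now gives $np^2\operatorname{var}(c_n)-\sigma_c^2\gtrsim R_{n,c}$ and $Ec_n-c=o(R_{n,c})$. This proves part (1) for ES in that case.

**Step 4: both estimators in Example 2.** Let $\hat\theta_n^0\in[-2,-1]$ be the estimator computed with $M=0$, and put $\Delta=\hat\theta_n-\hat\theta_n^0$. The quantities $v,c,f,\sigma_v,\sigma_c$, and hence $\Lambda_n$, do not depend on $M$. Neither do the constants below.

Theorem 1 applies to the bounded process with $M=0$. It gives
$$RE(\hat\theta_n^0)^2\ge\Lambda_n^2(1-CR_n^0),$$
where $R_n^0$ is $R_n$ computed with $r=\infty$. Note that $R_n^0\to0$ and $R_n^0\le R_n$.

Both estimators are monotone in the data, commute with translations, and depend only on the lowest $\lceil np\rceil$ observations. So $\Delta\ge0$, and $\Delta>0$ only if the sample quantile for $M=0$ exceeds $v+q/2$. By (ec.14) for that process, $P(\Delta>0)\lesssim n^{-a}$.

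The mean number of points that have mark at most $(2n)^{-a}$ and cover all of $1,\dots,n$ is at least $(2n)^{-a}/2$. If such a point exists, every observation is raised by at least $Mn^{a/r}$, and so $\Delta\ge Mn^{a/r}$. Hence
$$E\Delta^2\gtrsim M^2n^{2a/r-a}=M^2n^{-1-\tau}.$$
For large $M$, this implies $E\Delta^2\ge64P(\Delta>0)$. We also have
$$|\operatorname{cov}(\hat\theta_n^0,\Delta)|\le E\Delta\le\{P(\Delta>0)\,E\Delta^2\}^{1/2}.$$
For large $n$, these bounds give
$$\operatorname{var}(\hat\theta_n)-\operatorname{var}(\hat\theta_n^0)\ge\{1-P(\Delta>0)\}E\Delta^2-\tfrac14E\Delta^2\ge\tfrac12E\Delta^2 .$$

For fixed $M$, $E\Delta^2$ is bounded because $r>2$, and so $E\Delta\to0$. Thus $0<|E\hat\theta_n|\le|E\hat\theta_n^0|\le2$ for large $n$. It follows that $RE(\hat\theta_n)^2\ge RE(\hat\theta_n^0)^2+E\Delta^2/8$, and therefore
$$\frac{RE(\hat\theta_n)^2}{\Lambda_n^2}\ge1-CR_n^0+\frac{M^2}C\,n^{-\tau}.$$
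If $\tau>0$ and $R_n\asymp n^{-\tau}$, a large $M$ proves the remaining case of part (1). If $\tau\le0$, the same inequality proves part (2), since $R_n^0\to0$. □
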